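# Convergence Criteria for the Method of Feedback Functions in Proper and Improper Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**—The method of feedback functions replaces a pair of dual linear programs with a system of equations containing a small parameter $\tau$. For every solvable pair and every feedback function $Q(\tau,s)$, the solution of this system is proved to approach the optimal set, and an error bound is given. A necessary and sufficient condition on $Q$ is found for the primal variables to converge on all pairs with consistent dual constraints. For $Q=\tau\Psi(s)$, the condition is made explicit. The product $s\Psi(s)$ must have a finite limit at zero, and $\Psi^{-1}$ must be regularly varying with a positive index, rapidly varying, or of de Haan's class with an auxiliary function that has a finite or infinite limit. For these functions, the method is shown to approach the solution set of an explicitly corrected pair, even when both problems are inconsistent.

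**Keywords:** linear program, feedback functions, saddle trajectory, improper problem, optimal correction, regular variation

## 1. INTRODUCTION

We study the method proposed by A. E. Umnov and E. A. Umnov [1] for the problem

$$\text{maximize } \sigma\cdot x\quad\text{subject to}\quad x\ge0,\quad Ax\le\beta, \tag{1.1}$$

and its dual. The main result of [1], Theorem 3.8, concerns solvable problems and feedback functions $\tau\Psi(s)$ generated by a smooth nonnegative penalty. It states that the method gives the optimal value in the limit, and gives the solutions if they are unique.

We prove convergence of the objective values, with a rate, for every feedback function and every solvable pair (Theorem 3.2). We also characterize the feedback functions for which the primal variables converge whenever the dual constraints are consistent (Theorem 3.3). Our main result, Theorem 4.3, lists all such functions of the form $\tau\Psi(s)$. For these functions it determines the limiting behavior on every pair of linear programs, without assuming uniqueness, boundedness, or consistency.

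## 2. OUTLINE OF THE CONVERGENCE CONDITIONS FOR THE METHOD OF FEEDBACKS

Let $x=(\xi_1,\dots,\xi_n)\in E^n$ and $\Lambda=(\lambda_1,\dots,\lambda_m)\in E^m$. Consider the following pair.

1. *Primal* program:
$$\text{maximize } F(x)=\sigma\cdot x\quad\text{subject to}\quad x\ge0,\quad f(x)=Ax-\beta\le0. \tag{2.1}$$

2. *Dual* program:
$$\text{minimize } G(\Lambda)=\beta\cdot\Lambda\quad\text{subject to}\quad \Lambda\ge0,\quad g(\Lambda)=A^{\mathrm T}\Lambda-\sigma\ge0. \tag{2.2}$$

The pair is *proper* if both systems of constraints are consistent. In that case, $F^*$ is the optimal value and $Z^*$ is the set of optimal pairs $(x,\Lambda)$.

A *feedback function* $Q(\tau,s)$ is, for each $\tau>0$, a continuous increasing bijection of $(0,+\infty)$ onto the real line, such that $Q(\tau,s)\to0$ as $\tau\to+0$ for each $s>0$. Its inverse in $s$ is denoted by $\Phi(\tau,y)$. As $\tau\to+0$, this inverse tends to $0$ for $y<0$ and to $+\infty$ for $y>0$. The *saddle trajectory* $(\bar x(\tau),\bar\Lambda(\tau))$ is the solution of

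$$f_i(\bar x)=Q(\tau,\bar\lambda_i)\quad\forall i=[1,m],\qquad -g_j(\bar\Lambda)=Q(\tau,\bar\xi_j)\quad\forall j=[1,n]. \tag{2.3}$$

Hence, for every $d\in E^n$,

$$\sigma\cdot d=\sum_j d_jQ(\tau,\bar\xi_j)+\sum_i(Ad)_i\,\Phi(\tau,f_i(\bar x)). \tag{2.4}$$

Replacing $(A,\beta,\sigma)$ with $(-A^{\mathrm T},-\sigma,-\beta)$ interchanges $\bar x$ and $\bar\Lambda$. This is the *symmetry* used below.

The criterion for general $Q$ has two parts.

**(B)** For every $k>0$, there is a $K>0$ such that $Q(\tau,K)\ge k\,\Phi(\tau,-K)$ for all small $\tau$.

**(S)** Take any nonempty finite families of numbers $s_j>0$, $d_j\ne0$ and $y_i$, $e_i$. For those $\theta$ that make all $s_j+\theta d_j$ positive, put
$$D(\tau,\theta)=\sum_j d_jQ(\tau,s_j+\theta d_j)+\sum_i e_i\Phi(\tau,y_i+\theta e_i).$$
Then, for any such $\theta'<\theta''$ and any real $\sigma_0$, either $D(\tau,\theta')<\sigma_0$ for all small $\tau$, or $D(\tau,\theta'')>\sigma_0$ for all small $\tau$.

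We call $Q$ *scaled* if $Q=\tau\Psi(s)$. We then write $t=1/\tau$ and $\Phi=\Psi^{-1}$, so that $\Phi(\tau,y)=\Phi(ty)$. Let $\Psi(s_0)=0$ and $R(s)=\int_{s_0}^s\Psi$. The $U$-function of [1] is
$$U=F(x)-\Lambda\cdot f(x)-\tau\sum_jR(\xi_j)+\tau\sum_iR(\lambda_i).$$
Eliminating $\Lambda$ shows that its value on the trajectory is

$$\bar U(\tau)=\max_{x>0}\Big[F(x)-\tau\sum_jR(\xi_j)-\sum_i\int_0^{f_i(x)}\Phi(ty)\,dy\Big], \tag{2.5}$$

with the maximum attained at $\bar x(\tau)$. For scaled functions, the criterion becomes the following two conditions.

**(L)** The finite limit $\kappa=\lim_{s\to+0}(-s\Psi(s))$ exists. Equivalently, $y\Phi(-y)\to\kappa$ as $y\to+\infty$.

**(V)** As $t\to+\infty$, the function $\Phi$ is of one of three types:

- *Type I:* there is a $p\in(0,\infty)$ such that $\Phi(ct)/\Phi(t)\to c^p$ for all $c>0$.
- *Type II:* $\Phi(ct)/\Phi(t)\to\infty$ for all $c>1$.
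- *Type III:* $\Phi(ct)-\Phi(t)=a(t)(\ln c+o(1))$ for all $c>0$, where $a(t)=(\Phi(2t)-\Phi(t))/\ln2$, and $a(t)$ has a limit $a_\infty\in[0,\infty]$.

These are regular variation, rapid variation, and a subclass of de Haan's class $\Pi$ (see [2]). The functions $\Psi=s^{1/p}-1/s$, $\Psi=\ln s$, and $\Psi=\exp(s^\gamma)-1/s$ with $\gamma>0$ satisfy (L) and are of types I, II, and III, respectively.

A nonnegative penalty, as required in [1], makes $\Phi$ integrable at $-\infty$, so that (L) holds with $\kappa=0$. The next example shows what can happen otherwise.

**Example 1.** Let $n=m=1$, $A=-1$, and $\sigma=\beta=0$. This pair is proper, and (2.3) reads $-\bar\xi=\tau\Psi(\bar\lambda)$, $\bar\lambda=\tau\Psi(\bar\xi)$. For each $\lambda<s_0$, there is a unique $\xi>s_0$ such that

$$\xi\Psi(\xi)=-\lambda\Psi(\lambda).$$

The point $(\xi,\lambda)$ solves the system with $\tau=\lambda/\Psi(\xi)=\xi/|\Psi(\lambda)|$. This $\tau$ tends to zero with $\lambda$: use the first expression if $\xi\ge2s_0$, and the second otherwise. Thus, convergence of $\bar\xi(\tau)$ implies (L).

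For $\Psi=s-(2+\sin\ln s)/s$, the trajectory is smooth and bounded but has no limit. So the argument for Corollary 3.1 of [1], which uses only these two properties, is insufficient, and we do not rely on it. For $\Psi=\ln s-s^{-3}$, we have $\Phi(-y)\sim y^{-1/3}$. Substituting $\xi=t^{3/2}$ in (2.5) gives $\bar U(\tau)\to+\infty$, although $F^*=0$.

For improper pairs we use corrections in the sense of [3]. Let $y^+$ and $y^-$ be the coordinatewise positive and negative parts of $y$. Define the *violations*
$$r(\tau)=f(\bar x(\tau))^+,\qquad \rho(\tau)=g(\bar\Lambda(\tau))^-.$$
They belong to the polyhedra
$$C_P=\{r\ge0:\ \exists x\ge0,\ Ax\le\beta+r\},\qquad C_D=\{\rho\ge0:\ \exists\Lambda\ge0,\ A^{\mathrm T}\Lambda\ge\sigma-\rho\}.$$
For $r\in C_P$ and $\rho\in C_D$, the *corrected pair* with data $(A,\beta+r,\sigma-\rho)$ is proper. Its optimal value $V(r,\rho)$ is concave in $r$, convex in $\rho$, and continuous in each. Let $C_P^1$ and $C_D^1$ be the sets of corrections with the least sum of coordinates, and let $H(r)=\sum r_i\ln r_i$. Table 1 defines the correction $r^*$ that the method selects; $\rho^*$ is defined by symmetry.

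**Table 1.** The limit correction

| Type of $\Phi$ | Definition of $r^*$ |
|---|---|
| I | It minimizes $\sum r_i^{p+1}$ on $C_P$. |
| II | Its decreasing rearrangement is lexicographically least on $C_P$. |
| III, $a_\infty=\infty$ | It minimizes $H$ on $C_P^1$. |
| III, $0<a_\infty<\infty$ | $(r^*,\rho^*)$ is the saddle point of $V(r,\rho)-a_\infty H(r)+a_\infty H(\rho)$ on $C_P^1\times C_D^1$. |
| III, $a_\infty=0$ | It minimizes $H$ on the set $S(T)$ for large $T$. |

Here $S(T)$ is the set of vectors $f(x)^+$, where $x$ maximizes $F(x)-T\sum f_i(x)^+$ subject to $0\le\xi_j\le T$. We prove below that it is independent of $T$ for large $T$.

Feedback functions were applied to parametric problems in [4]. Sufficient conditions for convergence of penalty and barrier trajectories of solvable problems are given in [5], and the selection of a solution by a vanishing regularizer is studied in [6]. A related trajectory for complementarity problems is studied in [7]. The closest results on improper problems are those of Skarin [8] and Popov [9, 10], who regularize the Lagrangian in both variables using particular norms and barriers. The lexicographic and entropy rules in Table 1 have classical counterparts in best approximation [11, 12]; for the exponential loss on polytopes, see also [13]. To our knowledge, necessary and sufficient conditions on the feedback function, and a treatment of all improper pairs for the resulting class, have not been published.

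## 3. PROOF OF VALIDITY FOR ARBITRARY FEEDBACK FUNCTIONS

The first statement is Theorem 3.2 of [1]. We include a proof that needs no smoothness.

**Theorem 3.1.** *System (2.3) has a unique solution for every pair and every $\tau>0$.*

**Proof.** After the substitution $\lambda_i=\Phi(\tau,f_i(x))$, the system is the stationarity condition for the strictly concave function
$$F(x)-\sum_j\int_1^{\xi_j}Q(\tau,s)\,ds-\sum_i\int_0^{f_i(x)}\Phi(\tau,y)\,dy.$$
The first sum grows superlinearly, and the second has an affine minorant. So the maximum over $x\ge0$ is attained. It is interior because $Q(\tau,+0)=-\infty$. ∎

Our main tool is conformal decomposition [14], used as in the proximity arguments of [15].

**Lemma 3.1.** *Every subspace of a coordinate space contains a finite set of nonzero vectors $h$, called generators, with the following properties. Their nonzero entries are at least $1$ in absolute value. Every vector $y$ of the subspace can be written as $\sum c_hh$ with $c_h\ge0$, where $c_hh_k\ne0$ implies that $h_k$ and $y_k$ have the same sign. In particular, $c_h|h_k|\le|y_k|$.*

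**Proof.** Impose one of the conditions $\ge0$, $\le0$, $=0$ on each coordinate. This gives finitely many polyhedral cones in the subspace. Take finite generating sets of all of them and rescale. ∎

Put $z=(x,\Lambda)$ and $w=(g(\Lambda),-f(x))$.

**Lemma 3.2.** *For a proper pair, there are numbers $\delta,K,\varepsilon_0>0$ and a constant $C$ depending only on $A$ with the following property. If $0<\varepsilon<\varepsilon_0$, $z\ge0$, and for all $k$*

$$z_k\ge\delta\Rightarrow w_k\le\varepsilon,\qquad z_k\le K\Rightarrow w_k\ge-\varepsilon,\qquad w_k\ge\delta\Rightarrow z_k\le\varepsilon, \tag{3.1}$$

*then $\operatorname{dist}(z,Z^*)\le C\varepsilon$.*

**Proof.** 1. Put $u=(x,-f(x))$ and $v=(g(\Lambda),\Lambda)$. By (3.1) and $z\ge0$, we have
$$u_k\ge\delta\Rightarrow v_k\le\varepsilon,\qquad u_k\le K\Rightarrow v_k\ge-\varepsilon,$$
and the same with $u$ and $v$ interchanged.

By the Goldman–Tucker theorem [16], there are optimal $u^*,v^*$ such that exactly one of $u_k^*,v_k^*$ is positive for each $k$. Choose $\delta$ and $K$ so that all positive entries lie in $[2\delta,K-\delta]$, and let $N=\{k:u^*_k=0\}$. The differences $u-u^*$ and $v-v^*$ lie in the mutually orthogonal subspaces $\{(d,-Ad)\}$ and $\{(A^{\mathrm T}\eta,\eta)\}$. Let $\gamma$ be the sum of the $\ell_1$ norms of the generators of both subspaces, and put $\varepsilon_0=\delta/\gamma$.

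2. Decompose $u-u^*$ by Lemma 3.1. Suppose that a generator $h$ with $c_h>\varepsilon$ has a nonzero entry in $N$. We estimate the terms $h_k(v_k-v_k^*)$ with $h_k\neq0$.

Let $k\in N$. If $h_k>0$, then $u_k>\varepsilon$, so $v_k<\delta$. If $h_k<0$, then $u_k<-\varepsilon$, so $v_k>K$. In both cases the term is at most $-\delta$.

Let $k\notin N$, so that $v_k^*=0$. If $h_k>0$, then $u_k\ge\delta$. If $h_k<0$, then $u_k\le K$. In both cases the term is at most $\varepsilon|h_k|$.

Hence $0=h\cdot(v-v^*)\le-\delta+\gamma\varepsilon<0$, a contradiction. Therefore, $|u_k|\le\gamma\varepsilon$ for $k\in N$. By symmetry, $|v_k|\le\gamma\varepsilon<K$ for $k\notin N$, and so $u_k\ge-\varepsilon$ for these $k$.

3. The primal optimal set is defined by $u_k=0$ for $k\in N$ and $u_k\ge0$ for $k\notin N$. By Hoffman's theorem [17], the distance to a nonempty polyhedron is at most the largest violation of its constraints times a constant depending only on their matrix. This gives the bound for $x$, and symmetry gives it for $\Lambda$. ∎

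**Theorem 3.2.** *For every proper pair, there are $\delta,K>0$ such that, for every feedback function and all small $\tau$,*
$$\operatorname{dist}\big((\bar x,\bar\Lambda),Z^*\big)\le C\max\{|Q(\tau,\delta)|,\ |Q(\tau,K)|,\ \Phi(\tau,-\delta)\},$$
*where $C$ depends only on $A$. In particular, $F(\bar x)$ and $G(\bar\Lambda)$ tend to $F^*$ at this rate.*

**Proof.** On the trajectory, $w_k=-Q(\tau,z_k)$. By monotonicity, (3.1) holds with $\varepsilon$ equal to the displayed maximum, which tends to zero. ∎

From now on, let
$$\pi(x)=(x,f(x)^-,f(x)^+).$$
Differences of such vectors lie in the subspace $M=\{(d,b,e):Ad=e-b\}$. The word *generator* will refer to $M$.

**Theorem 3.3.** *Let $Q$ be any feedback function. Consider all pairs with consistent dual constraints. The function $\bar x(\tau)$ is bounded as $\tau\to+0$ for all these pairs if and only if (B) holds. It has a finite limit for all these pairs if and only if (B) and (S) hold.*

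**Proof.** 1. Take $n=1$, $\sigma=0$, and $k$ copies of the constraint $-\xi\le0$. Then $Q(\tau,\bar\xi)=k\Phi(\tau,-\bar\xi)$, so the bound $\bar\xi\le K$ gives (B).

Conversely, assume (B), and suppose that $\bar x$ is unbounded along a sequence $\tau\to+0$. Decompose $\pi(\bar x)-\pi(0)$. Along a subsequence, the coefficient of some generator $(d,b,e)$ with $d\ne0$ tends to infinity. Since $\pi(\bar x)\ge0$, this generator is nonnegative.

Take $K$ from (B) for $k=1+\sum b_i$. Eventually, $\bar\xi_j\ge K$ if $d_j>0$, $f_i(\bar x)\le-K$ if $b_i>0$, and $f_i(\bar x)\ge1$ if $e_i>0$. By (2.4),
$$\sigma\cdot d\ge Q(\tau,K)\sum d_j-\Phi(\tau,-K)\sum b_i+\Phi(\tau,1)\sum e_i>\Phi(\tau,1)\sum e_i.$$
But a dual feasible $\Lambda^\circ$ gives $\sigma\cdot d\le\Lambda^\circ\cdot Ad\le\Lambda^\circ\cdot e$. This is a contradiction, because $\Phi(\tau,1)\to\infty$.

2. Assume (S), and let $x'\ne x''$ be cluster points of $\bar x$. Put $d=x''-x'$, $e=Ad$, $s=(x'+x'')/2$, and $y=f(s)$. Form $D$ using only the indices $j$ with $d_j\ne0$.

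When $\bar x$ is close to $x'$, monotonicity and (2.4) give $D(\tau,-1/4)>\sigma\cdot d$. When $\bar x$ is close to $x''$, they give $D(\tau,1/4)<\sigma\cdot d$. This contradicts (S). Thus, (B) and (S) imply convergence.

3. Assume convergence, and take data as in (S). Put $\theta(x)=(\xi_1-s_1)/d_1$ and $\eta_j(x)=\xi_j-s_j-d_j\theta(x)$. Consider the problem of maximizing $\sigma_0\xi_1/d_1$ subject to
$$x\ge0,\qquad y_i+e_i\theta(x)\le0\quad\forall i,\qquad \pm\eta_j(x)\le0\quad\forall j\ge2.$$

If its dual constraints are inconsistent, Farkas' lemma gives a number $c$ with $cd\ge0$, $ce\le0$, and $c\sigma_0>0$. For $c>0$, we get $D(\tau,\theta')\le o(1)<\sigma_0$. For $c<0$, we get $D(\tau,\theta'')\ge o(1)>\sigma_0$. So we may assume that they are consistent. Then $\bar x$ converges; let $\theta_\infty=\lim\theta(\bar x)$.

For $j\ge2$, identity (2.4) with the $j$th unit vector gives
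$$Q(\tau,\bar\xi_j)=\Phi(\tau,-\eta_j(\bar x))-\Phi(\tau,\eta_j(\bar x)).$$
A negative limit of $\eta_j(\bar x)$ would make $\bar\xi_j$ unbounded, and a positive limit forces $\bar\xi_j\to0$. Hence $\bar\xi_j\to(s_j+d_j\theta_\infty)^+$ for all $j$. Identity (2.4) with the vector $d$ gives
$$\sum_jd_jQ(\tau,\bar\xi_j)+\sum_ie_i\Phi(\tau,y_i+e_i\theta(\bar x))=\sigma_0.$$
If $\theta_\infty>\theta'$, comparison term by term gives $D(\tau,\theta')<\sigma_0$ for small $\tau$. Otherwise $\theta_\infty<\theta''$, and it gives $D(\tau,\theta'')>\sigma_0$. ∎

## 4. PROOF OF THE CLASSIFICATION OF SCALED FEEDBACK FUNCTIONS

Throughout this section, $Q=\tau\Psi(s)$ and $t=1/\tau$.

**Theorem 4.1.** *Condition (S) implies (V).*

**Proof.** Apply (S) with a single coefficient $d_1=1$. For any $s,\theta>0$, one of the inequalities

$$\sum e_i\Phi(ty_i)+\tau\Psi(s)<\sigma_0,\qquad \sum e_i\Phi(t(y_i+\theta e_i))+\tau\Psi(s+\theta)>\sigma_0 \tag{4.1}$$

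holds for all large $t$. Unless stated otherwise, we take $s=1$ and $\sigma_0=0$.

1. Let $l(c)$ and $u(c)$ be the lower and upper limits of $\Phi(ct)/\Phi(t)$. Given $c<c'$ and $\alpha>0$, take $e=(1,-\alpha)$, $y=(c,1)$, and $\theta$ such that $(c+\theta)/(1-\alpha\theta)=c'$. Then (4.1) gives $u(c)\le\alpha$ or $l(c')\ge\alpha$. Since $\alpha$ is arbitrary, $u(c)\le l(c')$. Thus $l=u$ at all continuity points of the monotone function $l$.

If, for a positive nondecreasing function, $\Phi(ct)/\Phi(t)$ has a finite or infinite limit on a dense set of $c$, then this limit is $c^p$ with $0\le p\le\infty$ [18, Section VIII.8, Lemma 1]. By monotonicity, the convergence extends to all $c$. For $p>0$, we obtain type I or II. Assume from now on that $p=0$.

2. For an interval $\Delta=[c,c']$ with $0<c<c'$, put
$$\mu_t(\Delta)=\Phi(c't)-\Phi(ct),\qquad|\Delta|=\ln(c'/c).$$
The estimate $\mu_t(\Delta)=O(t^{-\gamma})$ with $\gamma>0$ is impossible: summing it over $t=(c'/c)^k$ would show that $\Phi$ is bounded.

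Take $e=(1,-1)$ and $y=(c'-\theta,c+\theta)$ with small $\theta$. The first inequality in (4.1) is then excluded, so $t\mu_t(\Delta)>-\Psi(s+\theta)$ for large $t$. Since $s$ and $\theta$ can be arbitrarily small, $\tau=o(\mu_t(\Delta))$.

3. Let $\Delta_1\subset\operatorname{int}\Delta_1'$ and $\Delta_2'\subset\operatorname{int}\Delta_2$. Take $e=(1,-1,-\alpha,\alpha)$, and let $y$ consist of the right and left endpoints of $\Delta_1$, followed by those of $\Delta_2$. The first sum in (4.1) is $\mu_t(\Delta_1)-\alpha\mu_t(\Delta_2)$. For small $\theta$, the second is at most $\mu_t(\Delta_1')-\alpha\mu_t(\Delta_2')$. The terms with $\Psi$ are negligible by item 2. As $\alpha>0$ is arbitrary,

$$\limsup\frac{\mu_t(\Delta_1)}{\mu_t(\Delta_2)}\le\liminf\frac{\mu_t(\Delta_1')}{\mu_t(\Delta_2')}. \tag{4.2}$$

If $|\Delta_1|<|\Delta_2|$, we can choose $\Delta_1'=c\Delta_2'$ for some $c>0$. The right side of (4.2) is then $\liminf\mu_{ct}(\Delta_2')/\mu_t(\Delta_2')$, and it is at most $1$. Indeed, suppose it exceeds $1$. For $c>1$, the sequence $\mu_{c^k}(\Delta_2')$ would grow geometrically, contrary to $\Phi(ct)/\Phi(t)\to1$. For $c<1$, we would have $\mu_t(\Delta_2')=O(t^{-\gamma})$, contrary to item 2.

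4. Now let $\Delta_1,\Delta_2$ be arbitrary, and let $j/k>|\Delta_1|/|\Delta_2|$ with positive integers $j,k$. Divide $\Delta_1$ into $j$ parts and $\Delta_2$ into $k$ parts of equal logarithmic length. Applying item 3 to the parts gives $\limsup\mu_t(\Delta_1)/\mu_t(\Delta_2)\le j/k$. Interchanging the intervals, we conclude that this ratio tends to $|\Delta_1|/|\Delta_2|$. Thus $\mu_t(\Delta)\sim|\Delta|a(t)$, which is the asymptotic relation of type III.

5. If $a(t)$ has no limit in $[0,\infty]$, choose $\Delta\subset\operatorname{int}\Delta'$ and $\sigma_0$ such that
$$|\Delta'|\liminf a<\sigma_0<|\Delta|\limsup a.$$
With $e=(1,-1)$ and small $\theta$, (4.1) gives $\limsup\mu_t(\Delta)\le\sigma_0$ or $\liminf\mu_t(\Delta')\ge\sigma_0$. Both are false. ∎

The next lemma converts a failure of convergence of the violations into a scalar inequality.

**Lemma 4.1.** *Let $\tau_\nu\to+0$, and let the points $x^\nu\ge0$ satisfy $f(x^\nu)^+=r^\circ$. Let $\ell$ be a linear form with $\liminf\ell(r(\tau_\nu)-r^\circ)>0$. Then there are a generator $(d,b,e)$ with $\ell(e)>0$ and a number $\theta_0>0$ such that, along a subsequence, the following statements hold.*

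*(a) For $0\le\theta\le\theta_0$, the vector $\pi(x^\nu)+\theta(d,b,e)$ lies coordinatewise between $\pi(x^\nu)$ and $\pi(\bar x(\tau_\nu))$. In particular, $r^\circ+\theta e\in C_P$.*

*(b) For fixed $\theta\in(0,\theta_0)$ and $y=r^\circ+\theta e$, we have $y_i>0$ whenever $e_i\ne0$, and*

$$\sum e_i\Phi(ty_i)\le(\sigma-\rho(\tau))\cdot d+O(\tau+\Phi(-\theta_0t)). \tag{4.3}$$

*If $\ell(r(\tau_\nu))\to+\infty$, then $\theta_0$ can be prescribed arbitrarily.*

**Proof.** Decompose $\pi(\bar x)-\pi(x^\nu)$. There are finitely many generators. Hence, along a subsequence, one of them with $\ell(e)>0$ has a coefficient bounded away from zero, or tending to infinity in the last case. This proves (a) and the positivity of $y_i$.

By (2.4),
$$\bar\Lambda\cdot e=\sigma\cdot d+\bar\Lambda\cdot b-\sum d_j\tau\Psi(\bar\xi_j).$$
We estimate the terms using (a).

- If $e_i>0$, then $f_i(\bar x)\ge y_i$; if $e_i<0$, then $f_i(\bar x)\le y_i$. Hence $\bar\Lambda\cdot e\ge\sum e_i\Phi(ty_i)$.
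- If $b_i>0$, then $\bar\lambda_i\le\Phi(-\theta_0t)$. The other terms of $\bar\Lambda\cdot b$ are nonpositive.
- We have $\rho_j(\tau)=\tau\Psi(\bar\xi_j)^+$, so $\tau\Psi(\bar\xi_j)\le\rho_j(\tau)$ for all $j$. If $d_j>0$, then $\bar\xi_j\ge\theta_0$, and so $\tau\Psi(\bar\xi_j)\ge\rho_j(\tau)-\tau|\Psi(\theta_0)|$.

Together, these estimates give (4.3). ∎

**Corollary 4.1.** *The violations are bounded as $\tau\to+0$. If the primal constraints are consistent, then $r(\tau)\to0$. If the dual constraints are consistent, then $\rho(\tau)\to0$.*

**Proof.** Let $\ell$ be the sum of the coordinates. If $r(\tau)$ is unbounded, apply the lemma with $x^\nu=0$ and $\theta_0>\max r_i^\circ$. Then $d\ge0$ and $e\ge0$, $e\ne0$. The left side of (4.3) tends to $+\infty$, while the right side is at most $\sigma\cdot d+o(1)$. So $r(\tau)$ is bounded, and by symmetry so is $\rho(\tau)$. In particular, the right side of (4.3) is always bounded.

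If the primal constraints are consistent and $r(\tau)\not\to0$, take a feasible point for $x^\nu$. Then $r^\circ=0$, so again $e\ge0$ and the left side tends to $+\infty$. The last claim follows by symmetry. ∎

**Theorem 4.2.** *Under (L) and (V), for every pair, $r(\tau)\to r^*$ and $\rho(\tau)\to\rho^*$, where the limits are given by Table 1.*

**Proof.** If $r^\circ$ is a coordinatewise minimal element of $C_P$, then every $x\ge0$ with $Ax\le\beta+r^\circ$ has $f(x)^+=r^\circ$. This applies to $r^*$ for types I and II, and to all elements of $C_P^1$. Whenever $r(\tau)\not\to r^\circ$, Lemma 4.1 can therefore be used with $\ell$ equal to a coordinate or its negative, and it gives $e\ne0$. Below, sums containing $y_i$ run over the indices with $e_i\ne0$. By symmetry, it suffices to consider $r(\tau)$, except in item 4.

1. *Type I.* Take $r^\circ=r^*$. The function $\theta\mapsto\sum(r_i^*+\theta e_i)^{p+1}$ is strictly convex on $[0,\theta_0]$ and is least at zero. Hence $\sum e_iy_i^p>0$. The left side of (4.3) is $\Phi(t)(\sum e_iy_i^p+o(1))$, which tends to $+\infty$. This is a contradiction.

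2. *Type II.* A lexicographic minimizer $r^*$ exists by successive minimization over compact sets. Take $r^\circ=r^*$, and let $\omega=\max\{r_i^*:e_i\ne0\}$. Some index $k$ has $r_k^*=\omega$ and $e_k>0$; otherwise, $r^*+\theta e$ would be lexicographically smaller for small $\theta>0$. Then $y_k>\omega>y_i$ whenever $e_i<0$. The term $e_k\Phi(ty_k)$ dominates all negative terms in (4.3), again a contradiction.

3. *Type III.* For every $c<1$, we have $\Phi(t)>\Phi(t)-\Phi(ct)\sim a(t)\ln(1/c)$. Hence $a(t)=o(\Phi(t))$. The left side of (4.3) equals

$$\Phi(t)\sum e_i+a(t)\Big(\sum e_i\ln y_i+o(1)\Big). \tag{4.4}$$

Thus, $\sum e_i>0$ is impossible. Taking $r^\circ\in C_P^1$ and $\ell$ equal to the sum of the coordinates shows that all cluster points of $r(\tau)$ lie in $C_P^1$. Also, for $r^\circ\in C_P^1$ and any $\ell$, we must have $\sum e_i=0$ and $r^\circ+\theta e\in C_P^1$.

If $a_\infty=\infty$, take $r^\circ=r^*$. Strict convexity of $H$ gives $\sum e_i\ln y_i>0$. So (4.4) tends to $+\infty$, a contradiction.

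4. *Type III with $0<a_\infty<\infty$.* Let $(r',\rho')$ be a cluster point of $(r(\tau),\rho(\tau))$. Let $r^\circ$ maximize $V(r,\rho')-a_\infty H(r)$ on $C_P^1$, and let $x^\circ$ solve the primal problem corrected by $(r^\circ,\rho')$.

If $r'\ne r^\circ$, apply Lemma 4.1 with $x^\nu=x^\circ$ along a sequence giving this cluster point. In the limit, (4.3) becomes
$$a_\infty\sum e_i\ln y_i\le(\sigma-\rho')\cdot d.$$
On the other hand, the function
$$\theta\mapsto(\sigma-\rho')\cdot(x^\circ+\theta d)-a_\infty H(r^\circ+\theta e)$$
is strictly concave on $[0,\theta_0]$ and is greatest at zero. Its derivative is therefore negative for $0<\theta<\theta_0$, which is the opposite inequality. Thus $r'=r^\circ$.

By symmetry, $\rho'$ minimizes $V(r',\rho)+a_\infty H(\rho)$ on $C_D^1$. So every cluster point is a saddle point of the function in Table 1. That function is strictly concave in $r$ and strictly convex in $\rho$, so its saddle point is unique.

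5. *Stabilization of $S(T)$.* The set $S(T)$ consists of the $r$-components of the solutions of

$$\max\Big\{\sigma\cdot x-T\sum r_i:\ Ax+s-r=\beta,\ \ 0\le\xi_j\le T,\ \ s,r\ge0\Big\}. \tag{4.5}$$

It is nonempty, convex, and compact. Comparison with $x=0$ gives $\sum r_i\le\|\sigma\|_1+\|\beta\|_1$ on $S(T)$.

By Lemma 3.1, a feasible point of (4.5) is optimal exactly when no generator that is a feasible direction at this point has $\sigma\cdot d-T\sum e_i>0$. For $T\ge T_0$, with $T_0$ large enough, the signs of these finitely many expressions are constant. Optimality then depends only on the set of active inequalities, and it is preserved when this set is enlarged.

Hence $\{(T,r):T\ge T_0,\ r\in S(T)\}$ is a finite union of polyhedra. Since $r$ is bounded, each of them is a polytope, or the sum of a polytope and the ray in the direction of $T$. Their sections are eventually constant, so $S(T)=S$ for large $T$.

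6. *Type III with $a_\infty=0$.* We first prove two estimates. Since $a(2t)/a(t)\to1$, we have $a(u/2)\le\sqrt2\,a(u)$ for large $u$. Thus $a(t)\ge ct^{-1/2}$ for some $c>0$ and large $t$, and $\tau=o(a(t))$.

Next, fix $\eta>0$. Put $t'=\Psi(\Phi(t)-\eta)$, so that $t'<t$ and $t'\to\infty$. Choose $k\ge1$ with $2^{-k}t\le t'<2^{1-k}t$. Then
$$\eta\le\Phi(t)-\Phi(2^{-k}t)=\ln2\sum_{l=1}^ka(2^{-l}t)\le C\,2^{k/2}a(t).$$
It follows that

$$\tau\Psi(\Phi(t)-\eta)=t'/t=O(a(t)^2)=o(a(t)). \tag{4.6}$$

Suppose that $r(\tau)\not\to r^*$. Put $T=\Phi(t)$, and take for $x^\nu$ solutions of (4.5) with $f(x^\nu)^+=r^*$. Apply Lemma 4.1, and let $y=r^*+\theta_0e/4$.

If $d_j<0$, then $\bar\xi_j\le T-\theta_0$, so $\rho_j(\tau)=o(a(t))$ by (4.6). If $d_j>0$, then $-\rho_j(\tau)d_j\le0$. By (L), $\Phi(-\theta_0t)=O(\tau)$. Therefore, (4.3) and (4.4) give

$$T\sum e_i-\sigma\cdot d+a(t)\Big(\sum e_i\ln y_i+o(1)\Big)\le0. \tag{4.7}$$

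Since $\rho(\tau)$ is bounded by some $K\ge1$, we have $\bar\xi_j\le\Phi(Kt)=T+o(1)$. By Lemma 4.1(a), the points $\pi(x^\nu)+\theta(d,b,e)$ with $0\le\theta\le\theta_0/2$ are thus feasible in (4.5) for large $\nu$. Optimality of $x^\nu$ gives $T\sum e_i-\sigma\cdot d\ge0$.

By (4.7), this expression tends to zero as $T\to\infty$. Hence $\sum e_i=0$ and $\sigma\cdot d=0$. The points above are therefore optimal, and $r^*+\theta e\in S$ for $0\le\theta\le\theta_0/2$. Since $r^*$ minimizes $H$ on $S$, we get $\sum e_i\ln y_i>0$. This contradicts (4.7). ∎

To describe the limit of $\bar x$, let $X^*$ be the primal optimal set of the pair corrected by $(r^*,\rho^*)$. For a proper pair, we put $r^*=0$ and $\rho^*=0$. Let $J$ be the set of $j$ such that $\xi_j>0$ somewhere on $X^*$. Let $I$ be the set of $i$ such that $f_i(x)<r_i^*$ somewhere on $X^*$. We show below that $r_i^*=0$ for $i\in I$. Define

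$$W(x)=\sum_{j\in J}R(\xi_j)-\kappa\sum_{i\in I}\ln(-f_i(x)). \tag{4.8}$$

The second sum is omitted if $\kappa=0$. On the relative boundary of $X^*$, the function is defined by continuity, with the value $+\infty$ allowed.

**Theorem 4.3.** *Let $Q=\tau\Psi(s)$ be a feedback function.*

*(i) The saddle trajectory has a finite limit for every proper pair if and only if (L) holds. In this case, $F(\bar x)$, $G(\bar\Lambda)$, and $\bar U$ tend to $F^*$.*

*(ii) The function $\bar x(\tau)$ has a finite limit for every pair with consistent dual constraints if and only if (L) and (V) hold.*

*(iii) Let (L) and (V) hold, and let the pair be arbitrary. Then the distance from $(\bar x,\bar\Lambda)$ to the solution set of the pair corrected by $(r^*,\rho^*)$ tends to zero, and*
$$\lim_{\tau\to+0}(\sigma-\rho^*)\cdot\bar x(\tau)=\lim_{\tau\to+0}(\beta+r^*)\cdot\bar\Lambda(\tau)=V(r^*,\rho^*).$$
*If the dual constraints are inconsistent, then $\|\bar x(\tau)\|\to\infty$.*

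*In (i) and (ii), the limit of $\bar x(\tau)$ is the unique minimizer of $W$ on $X^*$. The symmetric statements hold for $\bar\Lambda(\tau)$.*

**Proof.** 1. Example 1 shows that (L) is necessary in (i) and (ii). Theorems 3.3 and 4.1 show that (V) is necessary in (ii).

For the rest of the proof, assume (L), and assume either that the pair is proper or that (V) holds. By Corollary 4.1 and Theorem 4.2, the violations tend to $(r^*,\rho^*)$.

2. Let $w=(g(\bar\Lambda),-f(\bar x))$ and $z=(\bar x,\bar\Lambda)$. For the corrected pair, $w$ is replaced with
$$\tilde w=w+(\rho^*,r^*)=w^++o(1).$$
Thus $\tilde w_k\ge-o(1)$. If $z_k\ge\delta$, then $w_k^+\le\tau|\Psi(\delta)|$. If $\tilde w_k\ge\delta$ and $\tau$ is small, then $z_k\le\Phi(-t\delta/2)$. So Lemma 3.2 applies to the corrected pair with $\varepsilon\to0$. This proves the assertions about the distance and the objective values.

If the dual constraints are inconsistent, some $\rho_j^*$ is positive. Then $\tau\Psi(\bar\xi_j)\to\rho_j^*$ forces $\bar\xi_j\to\infty$. This proves (iii).

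Similarly, $r_i^*>0$ forces $\bar\lambda_i\to\infty$. Some solution of the corrected dual problem then has $\lambda_i>0$, and complementary slackness gives $i\notin I$.

3. Let the dual constraints be consistent, so that $\rho^*=0$. Condition (L) implies (B), because $\Phi(-Kt)\le(\kappa+1)\tau/K$ for small $\tau$ and $\Psi(K)\to\infty$ as $K\to\infty$. By Theorem 3.3, $\bar x$ is bounded. Let $x'\in X^*$ be one of its cluster points. We identify $x'$ by Minty's monotonicity argument.

Let $X^\circ$ be the set of $u\in X^*$ with $u_j>0$ for $j\in J$ and $f_i(u)<0$ for $i\in I$. It is nonempty by convexity. Fix $u\in X^\circ$, and let $\hat x$ be the point of $X^*$ nearest to $\bar x$. Put
$$d=\hat x-u,\qquad u(\tau)=\bar x-d.$$
Then $u(\tau)\to u$. Also $\sigma\cdot d=0$, $d_j=0$ for $j\notin J$, and $(Ad)_i=0$ for $i\notin I$. Dividing (2.4) by $\tau$ and using monotonicity, we obtain
$$0=\sum_{J}\Psi(\bar\xi_j)d_j+\sum_It\Phi(tf_i(\bar x))(Ad)_i\ge\sum_J\Psi(u_j(\tau))d_j+\sum_It\Phi\big(tf_i(u(\tau))\big)(Ad)_i.$$
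By (L), $t\Phi(tf_i(u(\tau)))\to\kappa/|f_i(u)|$. Passing to the limit gives
$$\nabla W(u)\cdot(x'-u)\le0\quad\forall u\in X^\circ.$$
Apply this at the points $x'+\theta(u-x')\in X^\circ$, $0<\theta\le1$. It shows that $W$ is nondecreasing along this segment, so $W(x')\le W(u)$. By continuity, $x'$ minimizes $W$ on $X^*$.

The coordinates outside $J$ vanish on $X^*$, so $W$ is strictly convex where it is finite. Its minimizer is unique, and $\bar x(\tau)$ converges to it. For a proper pair, $\bar\Lambda(\tau)$ converges by symmetry.

4. For a proper pair, $f(\bar x)$ is bounded, say $|f_i(\bar x)|\le C$. Since $R\ge0$, formula (2.5) gives
$$\bar U(\tau)\le F(\bar x)+m\int_0^C\Phi(-ty)\,dy=F^*+o(1).$$
Symmetry changes the signs of $\bar U$ and $F^*$, and so gives the opposite bound. ∎

Part (i) contains Theorem 3.8 of [1], since a nonnegative penalty gives $\kappa=0$. We close with examples illustrating Theorems 3.2, 3.3, and 4.3.

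**Example 2.** The last computations in [1] use $\Psi=(s-1/s)/2$. Here $\kappa=1/2$, and $\Phi$ is of type I with $p=1$. The problem is to maximize $2\xi_1+3\xi_2$ subject to $x\ge0$, $\xi_1+2\xi_2\le v$, and $2\xi_1+\xi_2\le6$.

For $v=3$, the dual solutions are $(2-2\theta,\theta)$ with $0\le\theta\le1/3$, and $g_2=1-3\theta$ on this segment. By the dual version of (4.8), the limit is determined by
$$5\theta-4+\frac1{1-\theta}-\frac1\theta+\frac3{1-3\theta}=0,\qquad\theta\approx0.191225.$$
This agrees with the value $0.191224355$ reported in [1, Table 2] for $\tau=10^{-6}$. Minimizing the regularizer $\sum R(\lambda_i)$ alone would give $\theta=1/3$, so the term with $\kappa$ is essential.

For $v=-3$, the primal problem is inconsistent and $r^*=(3,0)$. Hence $\bar x\to0$ and $\bar\lambda_1\sim6/\tau$, in agreement with [1, Table 3].

**Example 3.** The function $\Psi=s(2+\sin\ln s)-1/s$ satisfies (L). Its inverse grows linearly but is not regularly varying, so (V) fails. The trajectory converges for all proper pairs, but $\bar x(\tau)$ has no limit for some pair with consistent dual constraints. The same happens if (L) holds and $\Phi'(t)=(2+\sin\ln\ln t)/t$ for large $t$. In that case $\Phi$ belongs to de Haan's class, but $a(t)$ has no limit.

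**Example 4.** The penalty $\exp(s/\tau)$ generates $Q=\tau\ln(\tau s)$, which is not scaled. Condition (B) fails, since $Q(\tau,K)<0$ for small $\tau$. The trajectory is therefore unbounded for some proper pairs. Nevertheless, by Theorem 3.2, its distance to $Z^*$ is $O(\tau\ln(1/\tau))$ for every proper pair.
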